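# THE PRICE OF LATE FUSION IN WASSERSTEIN DISTRIBUTIONALLY ROBUST MINIMAX REGRET OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When modalities are conditionally independent given the label, the Bayes classifier is a *late fusion* rule: it adds up one score per modality. A Wasserstein adversary with a shared transport budget can destroy this independence. We determine how much minimax regret late fusion then loses against unrestricted predictors. For bounded classification losses, two classes and $K$ modalities, suppose that unrestricted predictors achieve regret $\delta$. The worst-case factor lost is
$$\Theta\Big(\min\Big\{K,\ \frac{\log(1/\delta)}{\log\log(1/\delta)}\Big\}\Big)$$
for every finite Wasserstein order. For metric costs, the order $\log(1/\delta)/\log\log(1/\delta)$ remains tight for any fixed number of classes. For $M$-class cross-entropy and metric costs, the worst-case factor is instead exactly $2(M-1)$. The upper bounds are attained by scores computed separately for each modality. The multiclass scores come from a minimax argument in which the learner responds with the stationary law of a Markov chain on the labels.

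## 1 INTRODUCTION

Minimax regret optimization measures a predictor against the best predictor for each plausible test distribution (Agarwal & Zhang, 2022). Anonymous (n.d.) proposes it for multimodal learning in the form
$$\inf_{f\in\mathcal F}\ \sup_{Q\in\mathcal U_\rho(P)}\Big(R_Q(f)-\inf_{f'\in\mathcal F}R_Q(f')\Big),$$
where $\mathcal U_\rho(P)$ is a Wasserstein ball whose cost is a weighted sum over modalities. Assumption 3.1 of that paper also requires the predictor to be a sum over modalities, $f(x)=\sum_k f_k(x_k)$.

We ask what this separability assumption costs. If the label is the parity of two modalities, separable predictors fail without any shift. The question is therefore of interest when the nominal modalities are conditionally independent. Then the log-likelihood and the transport cost are both additive, and separability is free at $\rho=0$. For $\rho>0$, however, the adversary sees all modalities before deciding where to spend its budget. The classical optimality theorems for additive robust tests give each observation its own neighborhood, so they do not apply (Appendix A).

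Our contributions are as follows.

- **Bounded losses:** The price of late fusion is unbounded, and we find its order (Theorem 3.1). The lower bound uses a single shifted distribution on which every separable classifier fails.
- **Multiclass cross-entropy:** With metric costs, late fusion at radius $\rho$ does at least as well as any predictor at radius $2(M-1)\rho$. This constant is optimal for every $M$ (Theorem 3.2).
- **Algorithms:** The scores solve $K$ separate convex problems (Section 3.2).
- **Application:** The construction gives a near-optimal differentially private test among $M$ product distributions (Corollary 4.1).

## 2 Problem Formulation and Preliminaries

Features lie in $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_K$, where each $(\mathcal X_k,d_k)$ is a complete separable metric space. Labels lie in $[M]$, $M\ge2$. Fix $p\in[1,\infty)$. The nominal law $P$ of $(X,Y)$ has a finite $p$-th moment, class probabilities $\pi_i>0$ and class-conditional laws $P_i$.

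**Definition 2.1 (Ambiguity set).** Let $c(x,z)=\sum_k d_k(x_k,z_k)^p$, with any positive modality weights absorbed into the $d_k$. Let $D=c^{1/p}$, which is a metric. Let $W_p(P,Q)^p$ be the least expected cost of a coupling that keeps the label fixed. For $\rho>0$, set $\mathcal U_\rho(P)=\{Q:W_p(P,Q)\le\rho\}$.

**Definition 2.2 (Model classes and regret).** The class $\mathcal F_{\rm all}$ consists of all continuous $f:\mathcal X\to\mathbb R^M$. The class $\mathcal F_{\rm sep}$ consists of the sums $\sum_k f^k(x_k)$ with each $f^k$ continuous. With $R_Q(f)=\mathbb E_Q\,\ell(Y,f(X))$, we write $\mathrm{Reg}_{\rm all}(\rho)$ and $\mathrm{Reg}_{\rm sep}(\rho)$ for the minimax regret of Section 1 over these two classes.

**Assumption 2.1 (Space and transport).** $\mathcal X_1$ has no isolated points, and $p=1$ or $M=2$.

This covers multiclass problems with metric costs and binary problems of any order. Throughout, $\kappa=2(M-1)$.

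**Assumption 2.2 (Conditional independence).** $P_i=P_{i1}\otimes\dots\otimes P_{iK}$ for every $i$. No independence is required of $Q$.

**Assumption 2.3 (Loss).** One of the following holds.

(a) (*Bounded loss*) $\ell(i,v)=\varphi(\mathrm{mg}(i,v))$, where $\mathrm{mg}(i,v)=v_i-\max_{j\ne i}v_j$. Here $\varphi:\mathbb R\to[0,1]$ is continuous and nonincreasing, with $\varphi(0)>0=\varphi(+\infty)$. The clipped hinge and sigmoid losses are examples.

(b) (*Cross-entropy*) $\ell(i,v)=\log\sum_j e^{v_j-v_i}$.

Both model classes are rich enough for the adversary to reveal the label to the oracle at negligible cost.

**Proposition 2.1 (Regret equals worst-case risk).** *Under Assumptions 2.1 and 2.3, for either class,*
$$\mathrm{Reg}(\rho)=\inf_{f\in\mathcal F}\sup_{Q\in\mathcal U_\rho(P)}R_Q(f),\qquad \mathrm{Reg}(\rho)\le \mathrm{Reg}(t\rho)\le t^p\,\mathrm{Reg}(\rho)\quad(t\ge1).$$

Our results therefore apply equally to ordinary Wasserstein distributionally robust optimization.

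## 3 Theoretical Analysis

Section 3.1 constructs the separable predictor behind all our upper bounds, and Section 3.2 describes its computation. Sections 3.3 and 3.4 give the price of late fusion for the two kinds of loss. The longer proofs are in Appendices B and C.

### 3.1 Structural Properties

For finitely supported $P$, put $S_k=\bigcup_i\operatorname{supp}P_{ik}$ and $S=\prod_kS_k$. Given a convex nondecreasing $h:[0,\infty)\to[0,\infty)$ with $h(0)=0$, put
$$H(x,z)=\sum_k h\big(d_k(x_k,z_k)\big),\qquad H_\kappa(x,z)=\sum_k h\big(\kappa\, d_k(x_k,z_k)\big).$$

**Proposition 3.1 (Robust likelihood ratios).** *Let $P$ be finitely supported and satisfy Assumption 2.2. Suppose that $h$ is linear or $M=2$. Then there are $f\in\mathcal F_{\rm sep}$ and functions $m_{ij}:\operatorname{supp}P_i\to\mathbb R$ such that, for all $i\ne j$:*

*(a) $f_i(z)-f_j(z)\ge m_{ij}(x)-H_\kappa(x,z)$ for all $x\in\operatorname{supp}P_i$ and $z\in\mathcal X$;*

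*(b) $\pi_i\,\mathbb E_{P_i}[Ue^{-m_{ij}}]\le\pi_j\,\mathbb E_{P_j}[V]$ whenever $U,V:S\to[0,\infty)$ satisfy $U(x)\le e^{H(x,x')}V(x')$ for all $x,x'\in S$.*

*For linear $h$, moreover, $m_{ij}=f_i-f_j$ and $|f_i(x)-f_i(z)|\le(M-1)H(x,z)$ on $\mathcal X$.*

Part (a) limits what an attack can do to the scores. Part (b) keeps one direction of the change-of-measure identity that true likelihood ratios satisfy. For $M\ge3$, the difficulty is that all pairwise scores must be differences of the same $M$ functions.

**Lemma 3.1 (Comparison with any predictor).** *Let $G_i=1+\sum_{j\ne i}e^{-m_{ij}}$. Let $\sigma$ map $S$ to probability vectors on $[M]$, and suppose that $0\le U_i(x)\le e^{H(x,x')}\sigma_i(x')$ for all $x,x'\in S$. Then $\mathbb E_P[U_Y(X)G_Y(X)]\le1$.*

*Proof.* By (b) and $U_i\le\sigma_i$, the expectation is at most $\sum_{i,j}\pi_j\mathbb E_{P_j}\sigma_i=1$. □

### 3.2 Computational Properties

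Given $h$, the score $f^k$ depends only on $d_k$ and $P_{1k},\dots,P_{Mk}$, so no paired data are needed. For $M=2$, it is obtained from the convex program (2) in Appendix C.1.

For linear $h$, write $t=h(d_k)$. It suffices to find functions $f^k_i$ on $S_k$ that are $(M-1)$-Lipschitz for $t$, and matrices $\gamma_{ij}\ge0$, such that
$$\sum_{x'}\gamma_{ij}(x,x')\ge P_{ik}(x)\,e^{f^k_j(x)-f^k_i(x)},\qquad \sum_x\gamma_{ij}(x,x')\,e^{t(x,x')}\le P_{jk}(x').$$
By Farkas' lemma, these constraints express (b) for one modality, without the priors. They form an exponential-cone feasibility problem with $O(M^2|S_k|^2)$ variables.

### 3.3 Regret Guarantees for Bounded Losses

Fix $\varphi$, $p$ and $M$. For $0<\delta<e^{-e}$, define
$$\Pi(K,\delta)=\sup\Big\{\frac{\mathrm{Reg}_{\rm sep}(\rho)}{\delta}:\ \mathrm{Reg}_{\rm all}(\rho)\le\delta\Big\},\qquad \Lambda(\delta)=\frac{\log(1/\delta)}{\log\log(1/\delta)}.$$
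The supremum runs over all radii, spaces and nominal laws with $K$ modalities that satisfy Assumptions 2.1 and 2.2.

**Theorem 3.1 (Price of late fusion for bounded losses).** *Under Assumptions 2.1, 2.2 and 2.3(a), with constants depending only on $\varphi$, $p$ and $M$,*
$$\min\{K,\Lambda(\delta)\}\ \lesssim\ \Pi(K,\delta)\ \lesssim\ \Lambda(\delta).$$
*In particular, $\sup_K\Pi(K,\delta)\asymp\Lambda(\delta)$. If $M=2$, then $\Pi(K,\delta)\asymp\min\{K,\Lambda(\delta)\}$.*

In the lower bound, one modality selects between two contexts. In the first context, a robust classifier must give little weight to an easily forged feature. In the second, it must rely on that feature. Late fusion can change its threshold with the context, but not its weights.

### 3.4 Regret Guarantees for Multiclass Cross-Entropy

**Theorem 3.2 (Sharp dependence on the number of classes).** *Under Assumptions 2.1, 2.2 and 2.3(b), for every $K$ and $\rho>0$,*
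$$\mathrm{Reg}_{\rm sep}(\rho)\ \le\ \mathrm{Reg}_{\rm all}(\kappa\rho)\ \le\ \kappa^p\,\mathrm{Reg}_{\rm all}(\rho),\qquad\kappa=2(M-1).$$
*The supremum of $\mathrm{Reg}_{\rm sep}(\rho)/\mathrm{Reg}_{\rm all}(\rho)$ over all instances equals $\kappa^p$. Hence the radius factor $\kappa$ is also optimal.*

**Remark 3.1 (Dependent modalities).** Suppose that $P$ is only within $W_p$-distance $\xi$ of a conditionally independent law. Proposition 2.1 and the triangle inequality then give $\mathrm{Reg}_{\rm sep}(\rho)\le \mathrm{Reg}_{\rm all}(\kappa\rho+(\kappa+1)\xi)$.

## 4 Application: Private Testing of $M$ Hypotheses

Let the $\mathcal X_k$ be finite. A randomized test outputs $i$ with probability $\sigma_i(x)$, and its error is $1-\mathbb E_P\,\sigma_Y(X)$. It is *$\varepsilon$-differentially private* if $\sigma_i(x)\le e^{\varepsilon}\sigma_i(x')$ whenever $x$ and $x'$ differ in one coordinate.

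**Corollary 4.1.** *Under Assumption 2.2, there is $f\in\mathcal F_{\rm sep}$ such that $\sigma^\star=\operatorname{softmax}(f)$ is $2(M-1)\varepsilon$-differentially private and has at most twice the error of every $\varepsilon$-differentially private test.*

*Proof.* Apply Proposition 3.1 with the discrete metrics and $h(d)=\varepsilon d$. The Lipschitz bound on $f$ gives the privacy claim. Let $\sigma$ be $\varepsilon$-differentially private. Since $G_i=1/\sigma_i^\star$, Lemma 3.1 with $U_i=\sigma_i$ gives $\mathbb E[\sigma_Y/\sigma^\star_Y]\le1$. Now take expectations in
$$1-\sigma^\star_Y\le(1-\sigma_Y)+\sigma_Y\,(1/\sigma_Y^\star-1).\qquad\square$$

## 5 Conclusion and Future Work

**Theory.** For conditionally independent modalities, the price of late fusion has a bound independent of $K$. It is of order $\log(1/\delta)/\log\log(1/\delta)$ for bounded losses, and exactly $2(M-1)$ for cross-entropy with metric costs. **Practice.** These guarantees are attained by fitting each modality separately and adding the scores. **Outlook.** We leave open (i) upper bounds when both $p>1$ and $M\ge3$, (ii) the optimal dependence on $M$ and $K$ in Theorem 3.1 for $M\ge3$, and (iii) restricted model classes for which regret and worst-case risk differ.

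## References

A. Agarwal and T. Zhang. Minimax regret optimization for robust machine learning under distribution shift. *COLT*, 2022.

V. Anantharam and P. Tsoucas. A proof of the Markov chain tree theorem. *Statist. Probab. Lett.*, 8, 1989.

Anonymous. Wasserstein distributionally robust minimax regret optimization for multimodal machine learning. Manuscript under review, n.d.

M. Barni and B. Tondi. Source distinguishability under distortion-limited attack: an optimal transport perspective. *IEEE Trans. Inf. Forensics Secur.*, 11, 2016.

R. Bell and T. Cover. Competitive optimality of logarithmic investment. *Math. Oper. Res.*, 5, 1980.

C. Canonne, G. Kamath, A. McMillan, A. Smith, and J. Ullman. The structure of optimal private tests for simple hypotheses. *STOC*, 2019.

L.-B. Fiechtner and J. Blanchet. Wasserstein distributionally robust regret optimization. arXiv:2504.10796, 2025.

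R. Gao, L. Xie, Y. Xie, and H. Xu. Robust hypothesis testing using Wasserstein uncertainty sets. *NeurIPS*, 2018.

Z. Gao et al. Training-free robust multimodal learning via sample-wise Jacobian regularization. arXiv:2204.02485, 2022.

A. Goldenshluger, A. Juditsky, and A. Nemirovski. Hypothesis testing by convex optimization. *Electron. J. Stat.*, 9, 2015.

S. Hart and D. Schmeidler. Existence of correlated equilibria. *Math. Oper. Res.*, 14, 1989.

P. Huber and V. Strassen. Minimax tests and the Neyman–Pearson lemma for capacities. *Ann. Statist.*, 1, 1973.

M. Liero, A. Mielke, and G. Savaré. Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. *Invent. Math.*, 211, 2018.

B. Maurey. Some deviation inequalities. *Geom. Funct. Anal.*, 1, 1991.

S. Nietert and D. Kuhn. Regret-optimal Wasserstein-robust linear regression. arXiv:2610.42109, 2026.

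C. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.*, 65, 1993.

M. Sion. On general minimax theorems. *Pacific J. Math.*, 8, 1958.

K. Yang et al. Defending multimodal fusion models against single-source adversaries. *CVPR*, 2021.

L. Yu. Asymptotics for Strassen's optimal transport problem. *Ann. Inst. H. Poincaré Probab. Statist.*, 59, 2023.

## A Related Work

### A.1 Robust Fusion and Minimax Regret

Yang et al. (2021) show empirically that corrupting one modality can defeat standard fusion models. Gao et al. (2022) regularize a late fusion rule derived from conditional independence. Neither bounds the gap to the best unrestricted robust predictor.

Fiechtner & Blanchet (2025) study the sensitivity and complexity of Wasserstein regret. Their Example 1 exhibits, for rank-deficient least squares, a collapse of regret to risk like that in Proposition 2.1. Nietert & Kuhn (2026) give minimax rates and an exact convex reformulation for linear regression. From Anonymous (n.d.) we take the formulation but use no theorem.

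### A.2 Robust and Private Testing

Huber & Strassen (1973) construct least favorable pairs for 2-alternating capacities. These make an additive binary test exactly optimal when each independent observation has its own neighborhood. Goldenshluger et al. (2015) construct detectors that add over independent observations. In their models, error $\delta$ for the best test implies error $O(\sqrt\delta)$ for the detector. Gao et al. (2018) extend the convex approach to Wasserstein balls, with unrestricted detectors. For a shared distortion budget, Barni & Tondi (2016) and Yu (2023) obtain asymptotic results for two i.i.d. sources. Theorem 3.1 allows a shared budget, non-identical modalities and several classes, and it compares the errors themselves at finite $K$.

Canonne et al. (2019) show that a randomized clamped likelihood ratio test has optimal private sample complexity, up to constants, for two hypotheses. Corollary 4.1 treats $M$ hypotheses at the same sample size, at the cost of a larger privacy parameter.

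### A.3 Sources of the Techniques

Answering dual multipliers with a stationary law is the device of Hart & Schmeidler (1989). The stability of stationary laws under relative perturbations is analyzed by O'Cinneide (1993). Program (2) is a dual entropy-transport problem in the sense of Liero et al. (2018). Our product step follows the tensorization argument of Maurey (1991). The passage from Lemma 3.1 to logarithmic loss is the usual one for log-optimal portfolios (Bell & Cover, 1980).

## B Proofs of Section 2

### B.1 Proof of Proposition 2.1 (Regret Equals Worst-Case Risk)

Regret is at most risk because $\ell\ge0$. For the converse, fix $f$, $Q\in\mathcal U_\rho(P)$ and $s\in(0,1)$. The law $Q'=(1-s)Q+sP$ satisfies $W_p(P,Q')<\rho$. Choose finitely supported laws $Q_n\to Q'$ in $W_p$. Since $\mathcal X_1$ has no isolated points, we may arrange that the atoms of each $Q_n$ have distinct first coordinates.

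A continuous function of $x_1$ can take any prescribed values on these atoms, and $\inf_v\ell(i,v)=0$. So the oracle risk under $Q_n$ is zero in both classes. Eventually $Q_n\in\mathcal U_\rho(P)$, and weak convergence gives
$$\liminf_n R_{Q_n}(f)\ge R_{Q'}(f)\ge(1-s)R_Q(f).$$
Letting $s\to0$ proves the identity.

Monotonicity in $\rho$ is clear. If $Q\in\mathcal U_{t\rho}(P)$, then $t^{-p}Q+(1-t^{-p})P\in\mathcal U_\rho(P)$, which gives the last inequality. □

## C Proofs of Section 3

### C.1 Proof of Proposition 3.1 (Robust Likelihood Ratios)

We first treat one modality, omit the factors $\pi_i,\pi_j$ from (b), and write $t(x,x')=h(d(x,x'))$. We then take products.

**One modality, linear $h$.** Here $t$ is a pseudometric. Let $\mathcal C$ be the closed convex cone of functions $Z:S\to[0,\infty)$ with $Z(x)\le e^{t(x,x')}Z(x')$ for all $x,x'$. Let $\mathcal L$ be the closed convex set of maps $f:S\to\mathbb R^M$ whose coordinates are $(M-1)$-Lipschitz for $t$. For a family $\mathbf Z=(Z_{ij})_{i\ne j}$ in $\mathcal C$, define
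$$\Psi(f,\mathbf Z)=\sum_{i\ne j}\Big(\mathbb E_{P_i}\big[Z_{ij}e^{f_j-f_i}\big]-\mathbb E_{P_j}[Z_{ij}]\Big)=\sum_i\mathbb E_{P_i}\sum_{j\ne i}\big(Z_{ij}e^{f_j-f_i}-Z_{ji}\big).$$

Suppose first that all $Z_{ij}$ are positive. Regard $Z_{ij}(x)$ as the rate from $j$ to $i$ of a Markov chain on $[M]$, and set
$$w_i(x)=\sum_{T}\ \prod_{(j\to l)\in T}Z_{lj}(x),$$
where $T$ ranges over the spanning trees on $[M]$ directed towards $i$. The Markov chain tree theorem (Anantharam & Tsoucas, 1989) states that $w(x)$ is stationary:
$$\sum_{j\ne i}Z_{ij}(x)\,w_j(x)=w_i(x)\sum_{j\ne i}Z_{ji}(x).$$
Thus $\Psi(\log w,\mathbf Z)=0$. Each tree has $M-1$ edges, so $w_i(x)\le e^{(M-1)t(x,x')}w_i(x')$. That is, $\log w\in\mathcal L$.

For general $\mathbf Z$ and $s>0$, the functions $Z_{ij}+s$ are positive and lie in $\mathcal C$. Also $\Psi(f,\mathbf Z)\le\Psi(f,\mathbf Z+s)+sM^2$. Hence $\inf_{f\in\mathcal L}\Psi(f,\mathbf Z)\le0$ for every $\mathbf Z$.

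The families normalized by $\sum_{i\ne j}\sum_xZ_{ij}(x)=1$ form a compact convex set. The function $\Psi$ is continuous, convex in $f$ and linear in $\mathbf Z$. The minimax theorem (Sion, 1958) therefore gives $\inf_{f\in\mathcal L}\max_{\mathbf Z}\Psi\le0$, with the maximum over normalized families.

This infimum is attained. Along a minimizing sequence, test with the family whose only nonzero member is a constant $Z_{ij}$. This shows that $\mathbb E_{P_i}e^{f_j-f_i}$ stays bounded. By the Lipschitz condition, $f_j-f_i$ is then bounded above on $S$, for all $i\ne j$. After subtracting a common constant from the coordinates, the sequence is bounded and has a convergent subsequence.

For the minimizer $f$, families with one nonzero member give
$$\mathbb E_{P_i}\big[Ze^{f_j-f_i}\big]\le\mathbb E_{P_j}[Z]\qquad\text{for all }Z\in\mathcal C.\tag{1}$$
Given $U,V$ as in (b), the function $Z(x)=\min_{x'}e^{t(x,x')}V(x')$ lies in $\mathcal C$ and satisfies $U\le Z\le V$. So (1) yields (b) with $m_{ij}=f_i-f_j$.

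Extend $f_i$ to the whole space by $f_i(z)=\min_{x\in S}[f_i(x)+(M-1)t(x,z)]$. This preserves its Lipschitz constant, and (a) follows because $2(M-1)t=h(\kappa d)$.

**One modality, $M=2$.** Over functions $a$ on $\operatorname{supp}P_1$ and $b$ on $\operatorname{supp}P_2$, solve
$$\min\ \mathbb E_{P_1}e^{-a/2}+\mathbb E_{P_2}e^{-b/2}\quad\text{subject to}\quad a(x)+b(x')\le2t(x,x')\ \text{ for all }x,x'.\tag{2}$$
The point $(0,0)$ is feasible. On a sublevel set, the objective bounds $a,b$ below and the constraints then bound them above. So a minimizer exists.

The constraints are affine, so the KKT conditions hold. They give $\gamma\ge0$, supported on the tight constraints, with
$$\sum_{x'}\gamma(x,x')=P_1(x)e^{-a(x)/2},\qquad\sum_x\gamma(x,x')=P_2(x')e^{-b(x')/2}.$$
Set $m_{12}=a$ and $m_{21}=b$. On the support of $\gamma$ we have $t-a/2=b/2$. Hence, for $U,V$ as in (b),
$$\mathbb E_{P_1}[Ue^{-a}]=\sum_{x,x'}\gamma(x,x')\,U(x)e^{-a(x)/2}\le\sum_{x,x'}\gamma(x,x')\,V(x')e^{b(x')/2}=\mathbb E_{P_2}[V].$$
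The other direction is symmetric.

Set $f_2=0$ and $f_1(z)=\max_x[a(x)-h(2d(x,z))]$, which is continuous. Part (a) is immediate for $(i,j)=(1,2)$. For $(2,1)$, it follows from
$$a(x)+b(x')\le2h(d(x,x'))\le h(2d(x,z))+h(2d(x',z)),$$
where we used the triangle inequality and the convexity and monotonicity of $h$.

**Products.** Let $f^k$ and $m^k_{ij}$ be the unimodal solutions, and set
$$f_i=\log\pi_i+\sum_kf_i^k,\qquad m_{ij}=\log(\pi_i/\pi_j)+\sum_km_{ij}^k.$$
Part (a) and the Lipschitz bound follow by summation. Part (b) amounts to $\mathbb E_{P_i}[Ue^{-\sum_km_{ij}^k}]\le\mathbb E_{P_j}[V]$, which we prove by induction on $K$.

Fix values $u,u'$ of the first $K-1$ coordinates, and let $H'$ be $H$ on those coordinates. Apply the unimodal inequality to $U(u,\cdot)$ and $e^{H'(u,u')}V(u',\cdot)$. This gives
$$\bar U(u):=\mathbb E_{P_{iK}}\big[U(u,\cdot)e^{-m^K_{ij}}\big]\le e^{H'(u,u')}\,\mathbb E_{P_{jK}}[V(u',\cdot)]=:e^{H'(u,u')}\bar V(u').$$
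The induction hypothesis, applied to $\bar U$ and $\bar V$, completes the proof. □

### C.2 Reduction to Finite Support

Approximating each $P_{ik}$ gives a finitely supported, conditionally independent $P'$ with $W_p(P,P')\le\xi$. Let primes denote regrets centered at $P'$. By Proposition 2.1 and the triangle inequality, for $t\ge1$,
$$\mathrm{Reg}_{\rm sep}(\rho)\le\mathrm{Reg}'_{\rm sep}(\rho+\xi),\qquad \mathrm{Reg}'_{\rm all}(t(\rho+\xi))\le(1+2\xi/\rho)^p\,\mathrm{Reg}_{\rm all}(t\rho).$$
Since $\xi>0$ is arbitrary, it suffices to prove the upper bounds of both theorems for finitely supported $P$. Below we use Proposition 2.1 without further comment.

### C.3 Proof of Theorem 3.1 (Upper Bounds)

Write $\mathrm{err}_s(f)=\sup_{Q\in\mathcal U_\rho(P)}Q(\mathrm{mg}(Y,f(X))\le s)$. For either class, every $f$ in it and every $s>0$,
$$\varphi(0)\,\mathrm{err}_0(f)\le\sup_QR_Q(f),\qquad \mathrm{Reg}(\rho)\le\mathrm{err}_s(f).\tag{3}$$
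The second inequality follows by multiplying $f$ by a large constant.

Suppose that $\mathrm{Reg}_{\rm all}(\rho)\le\delta$. By (3), some $g\in\mathcal F_{\rm all}$ has $\mathrm{err}_0(g)\le\varepsilon:=2\delta/\varphi(0)$. We may assume $\varepsilon\le e^{-e}$, since otherwise the bound $\mathrm{Reg}_{\rm sep}\le1$ suffices. Put $r=\rho^p/(2\varepsilon)$ and $L=\log(M/\varepsilon)$.

**Robustly classified points.** The sets $\Omega_i=\{z:\mathrm{mg}(i,g(z))>0\}$ are disjoint. Let $A_i$ consist of the $x\in S$ such that $c(x,z)\le r$ implies $z\in\Omega_i$. Then $P(X\notin A_Y)\le2\varepsilon$. Otherwise the adversary could make $g$ err on mass $2\varepsilon$ at cost at most $2\varepsilon r=\rho^p$.

**Transfer to the separable scores.** Suppose that $h$ is admissible in Proposition 3.1 and that
$$c(x,x')>r\ \Longrightarrow\ H(x,x')\ge L.\tag{4}$$
Then $U=\mathbf 1_{A_i}$ and $V=\mathbf 1_{\Omega_i}+\varepsilon/M$ satisfy the hypothesis of (b). Using $\mathbf 1[m\le s]\le e^{s-m}$, we obtain
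$$P\Big(\min_{j\ne Y}m_{Yj}(X)\le s\Big)\le2\varepsilon+e^s\sum_j\pi_j\sum_{i\ne j}\Big(P_j(\Omega_i)+\frac\varepsilon M\Big)\le2\varepsilon(1+e^s).\tag{5}$$

**The bound $\Lambda(\delta)$.** Take $h(d)=Ld^p/r$, which satisfies (4). Let $(X,X')$ be the features under a coupling of cost at most $\rho^p$. Markov's inequality gives $\Pr(H_\kappa(X,X')>s/2)\le4\kappa^pL\varepsilon/s$. With $s=\frac12\log L$, part (a) and (5) yield
$$\mathrm{err}_{s/2}(f)\le2\varepsilon(1+\sqrt L)+8\kappa^p\varepsilon\,\frac{L}{\log L}\lesssim\delta\Lambda(\delta).$$

**The bound $K$ for $M=2$.** Put $d_0=(r/K)^{1/p}$ and take $h(d)=L(2d/d_0-1)_+$. If $c(x,x')>r$, some coordinate distance exceeds $d_0$, so (4) holds. If $c(x,z)\le4^{-p}r/K$, every coordinate distance is at most $d_0/4$, so $H_2(x,z)=0$. Markov's inequality, part (a) and (5) with $s=1$ give
$$\mathrm{err}_1(f)\le2\varepsilon(1+e)+2\cdot4^pK\varepsilon\lesssim K\delta.$$
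In both cases, (3) completes the proof. □

### C.4 Proof of Theorem 3.1 (Lower Bound)

Put $\mu=\delta/(5+6\cdot4^p)$. Let $n\ge n_0$, a large absolute constant, and suppose that $\mu\le n^{-3n}$.

**The instance.** There are $n+1$ real modalities with the usual distance: one selector and $n$ sensors. A sensor takes the values $-n$ ("off"), $0$ and $1$. Given the label, all modalities are independent, and each sensor has the following law.

- In class 1, it is uniform on the three values.
- In class 2, it equals $0$ with probability $n^{-2}$ and is off otherwise.
- In any other class, it is off.

The selector takes values $\mathsf A,\mathsf B,\mathsf C_1,\dots,\mathsf C_M$ at mutual distance at least $n$. The joint probabilities of label and selector are as follows.

| | $\mathsf A$ | $\mathsf B$ |
|---|---|---|
| class 1 | $3^n\mu/n$ | $e^{n/18}\mu$ |
| class 2 | $n^2\mu$ | $n^{2n+1}\mu$ |

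These sum to less than $1$. The remaining mass is split equally among the pairs $(i,\mathsf C_i)$. Set $\rho^p=n\mu$. Let $N$ count the sensors that are not off, and let $N_1$ count those equal to $1$. For large $n$:

1. In context $\mathsf A$, each sensor pattern has class-1 mass $\mu/n$. So $\{N\le1\}$ has class-1 mass at most $3\mu$.
2. In context $\mathsf A$, the all-off pattern has class-2 mass at least $n\mu$. Each pattern with one $0$ and all other sensors off has class-2 mass in $[\mu/2,\mu]$. The set $\{N\ge2\}$ has class-2 mass at most $n^2\mu\binom n2n^{-4}\le\mu$.
3. In context $\mathsf B$, each pattern in $\{\text{off},0\}^n$ has class-2 mass at least $n\mu$. By Hoeffding's inequality, $\{N_1<n/6\}$ has class-1 mass at most $\mu$.

**An unrestricted predictor.** In the finite grid of selector and sensor values, define
$$T_1=\{\mathsf A,N\ge2\}\cup\{\mathsf B,N_1\ge n/6\}\cup\{\mathsf C_1\},\qquad T_2=\{\mathsf A,N\le1\}\cup\{\mathsf B,N_1=0\}\cup\{\mathsf C_2\},$$
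and $T_i=\{\mathsf C_i\}$ for $i\ge3$. Facts 1–3 give $P(X\notin T_Y)\le5\mu$.

Points of different $T_i$ differ in the selector, or in whether some sensor is off, or in at least $n/6$ sensors. Their $D$-distance is therefore at least $\Delta=(n/6)^{1/p}$. The predictor $g_i(z)=-D(z,T_i)$ has margin at least $\Delta/2$ within distance $\Delta/4$ of $T_Y$. By (3) and Markov's inequality,
$$\mathrm{Reg}_{\rm all}(\rho)\le5\mu+4^p\rho^p/\Delta^p=\delta.$$

**Every separable predictor fails.** Obtain $Q$ from $P$ as follows: in each class-2 sample with context $\mathsf A$ and $N=1$, change the $0$ to a $1$. By fact 2, this costs at most $n\mu=\rho^p$.

Suppose that some $f\in\mathcal F_{\rm sep}$ has $Q(\mathrm{mg}(Y,f(X))\le0)<10^{-6}n\mu$. Let $F=f_1-f_2$. A class-1 point is an error if $F\le0$, and a class-2 point is an error if $F\ge0$. Normalize the contribution of sensor $k$ to $F$ to be $0$ when it is off, $u_k$ at $0$ and $v_k$ at $1$. Let $-\theta$ be the contribution of context $\mathsf A$.

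By fact 2, $\theta>0$, and at most $2\cdot10^{-6}n$ indices have $v_k\ge\theta$. If $J$ indices have $u_k\le\theta/2$, then each pair of them gives a misclassified class-1 pattern of mass $\mu/n$. So $\binom J2<10^{-6}n^2$. Hence the set
$$I=\{k:\ u_k>\theta/2,\ v_k<\theta\}$$
omits at most $n/100$ indices.

Now consider context $\mathsf B$. Let $x^\star$ have its sensors at $0$ on $I$ and off elsewhere. By fact 3, $F(x^\star)<0$. Let $x$ be any pattern in context $\mathsf B$ that is off outside $I$ and has, within $I$, at least as many off sensors as ones. Then
$$F(x)-F(x^\star)=\sum_{k\in I:\,x_k=1}(v_k-u_k)-\sum_{k\in I:\,x_k\text{ off}}u_k\le0,$$
because $v_k-u_k<\theta/2<u_k$ on $I$. So every such $x$ is an error for class 1. By the symmetry between "off" and $1$ in class 1, these patterns have class-1 mass at least
$$\tfrac12\,3^{-n/100}\,e^{n/18}\mu\ge n\mu.$$
This is a contradiction. Therefore $\mathrm{Reg}_{\rm sep}(\rho)\ge10^{-6}\varphi(0)\,n\mu\gtrsim n\delta$.

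**Choice of $n$.** Take $n=\min\{K-1,\lfloor\Lambda(\delta)/3\rfloor\}$. If $n\ge n_0$, then $n\le\log(1/\delta)$ and so $3n\log n\le\log(1/\delta)$. This gives $\mu\le n^{-3n}$, as required. Padding with constant modalities proves the bound.

If $n<n_0$, then $\min\{K,\Lambda(\delta)\}$ is bounded, and we only need $\Pi\gtrsim1$. Use one informative real modality. Let classes 1 and 2 each put mass $\delta/4$ at a common point, and place the remaining mass of each class at its own point. For small $\rho$, we have $\mathrm{Reg}_{\rm all}(\rho)\le\delta$ and $\mathrm{Reg}_{\rm sep}(\rho)\ge\varphi(0)\delta/4$. □

### C.5 Proof of Theorem 3.2 (Sharp Dependence on the Number of Classes)

**Upper bound.** Fix $g\in\mathcal F_{\rm all}$ and let $\sigma=\operatorname{softmax}(g)$. Restricting the adversary to $S$ gives a finite linear program. By linear programming duality, there is $\lambda\ge0$ with
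$$\sup_{Q\in\mathcal U_{\kappa\rho}(P)}R_Q(g)\ge\lambda(\kappa\rho)^p-\mathbb E_P\log U_Y(X),\qquad U_i(x)=\min_{x'\in S}\sigma_i(x')e^{\lambda c(x,x')}.$$
Apply Proposition 3.1 with $h(d)=\lambda d^p$. Part (a) gives $\ell(i,f(z))\le\log G_i(x)+\lambda\kappa^pc(x,z)$ for $x\in\operatorname{supp}P_i$. Hence
$$\sup_{Q\in\mathcal U_\rho(P)}R_Q(f)\le\lambda(\kappa\rho)^p+\mathbb E_P\log G_Y(X).$$
Lemma 3.1 and Jensen's inequality give $\mathbb E_P\log(U_YG_Y)\le0$. So the second supremum is at most the first, and $\mathrm{Reg}_{\rm sep}(\rho)\le\mathrm{Reg}_{\rm all}(\kappa\rho)$. The remaining inequality is part of Proposition 2.1.

**The extremal instance.** Fix $0<\eta\le1/(2M)$ and put $q_i=\frac12+(i-\frac{M+1}2)\eta$, so that $q_1+q_M=1$. Labels are uniform. In class $i$, the modalities are i.i.d. Bernoulli$(q_i)$ variables in $\mathbb R$. Let
$$c(x,z)=\frac1{K\eta}\sum_k|x_k-z_k|^p,\qquad b=\rho^p,\qquad u=\log(1/b),\qquad K=\lceil\eta^{-4}b^{-2}\rceil.$$
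Below, $o(1)$ refers to $b\to0$ with $\eta$ fixed.

**An unrestricted predictor.** Let
$$T_i=\Big\{x\in\{0,1\}^K:\ \Big|\frac1K\sum_kx_k-q_i\Big|\le\frac{\eta^2}2\Big\}.$$
Chebyshev's inequality gives $P(X\notin T_Y)\le b^2$. For $i\neq j$, we have $D(T_i,T_j)\ge(1-\eta)^{1/p}\ge1-\eta$. Set
$$g_i(z)=u\min\{1,(2-D(z,T_i)/\eta)_+\}.$$
For $x\in T_i$, the loss $\ell(i,g(z))$ is at most $Me^{-u}$ if $D(x,z)\le\eta$, and at most $\log M$ if $D(x,z)\le1-3\eta$. It never exceeds $u+\log M$. By Markov's inequality,
$$\mathrm{Reg}_{\rm all}(\rho)\le Mb+\frac{b\log M}{\eta^p}+\frac{bu}{(1-3\eta)^p}+b^2(u+\log M)=\frac{(1+o(1))\,bu}{(1-3\eta)^p}.\tag{6}$$

**Separable predictors have a large slope.** Let $f\in\mathcal F_{\rm sep}$ have worst-case risk $R$. We bound $R$ from below, and may assume $R\le\kappa^pbu$. Then $u':=-\log(e^{MR}-1)\ge(1-o(1))u$.

Write $F(s)=f(s,\dots,s)$ and $w=F(1)-F(0)$. Separability gives $v^i:=\mathbb E_{P_i}f=F(0)+q_iw$. By Jensen's inequality, $\ell(i,v^i)\le MR$, so $v^i_i-v^i_j\ge u'$ for all $j\ne i$. Adding these inequalities for the pairs $(i,i+1)$ and $(i+1,i)$ gives $\eta(w_{i+1}-w_i)\ge2u'$. Summing over $i$ yields
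$$w_M-w_1\ge2(M-1)u'/\eta.$$

**The attack.** Let $\beta=2^{p-1}M\eta b/q_M$, which is at most $1$ for small $b$. With probability $\beta$, replace all zeros of a class-1 sample by $\frac12$. With the same probability, replace all ones of a class-$M$ sample by $\frac12$. The expected cost is $2(\beta/M)\,q_M2^{-p}/\eta=b$.

Put $\psi=F_M-F_1$ and use $\ell(i,v)\ge v_j-v_i$. An attacked class-1 sample has mean loss at least $q_1\psi(1)+q_M\psi(\frac12)$. An attacked class-$M$ sample has mean loss at least $-q_1\psi(0)-q_M\psi(\frac12)$. The midpoint terms cancel, and all other samples have nonnegative loss. Thus
$$R\ge\frac\beta M\,q_1(w_M-w_1)\ge(1-o(1))\,2^p(M-1)\,\frac{q_1}{q_M}\,bu.\tag{7}$$

Under Assumption 2.1, $2^p(M-1)=\kappa^p$. Divide (7) by (6), let $b\to0$, and then let $\eta\to0$. The ratio $\mathrm{Reg}_{\rm sep}(\rho)/\mathrm{Reg}_{\rm all}(\rho)$ approaches $\kappa^p$. Finally, a radius factor $\kappa'<\kappa$ would bound this ratio by $\max\{1,\kappa'\}^p<\kappa^p$, by Proposition 2.1. So $\kappa$ is optimal. □
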